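\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\normalfont(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
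\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Proximal Mixtures with Operator-Valued Parameters\\
and the Classification of Means of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal mixtures combine convex functions and linear operators by means of a
scalar parameter. We show that, once this parameter is allowed to be an
operator on an $L^2$ space, they exhaust two seemingly unrelated classes of
constructions. Consider a rule which combines finitely many smooth strongly
convex functions in every dimension and which commutes with isometries, direct
sums, translations, and linear perturbations. It is order-preserving,
normalized, and continuous if and only if it is a proximal mixture with an
operator-valued parameter, and its minimal parameter is unique. This is a
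Kubo--Ando theorem for convex functions. Up to additive constants, the same
mixtures are the only rules whose proximity operators can be computed by a
dimension-free splitting algorithm. For any other rule, the number of oracle
calls needed by a deterministic algorithm to reach some fixed accuracy grows
at least linearly with the dimension. A L\"owner-type theorem for convex
functions is obtained along the way.
\end{abstract}

\noindent\textbf{MSC classification.} 46N10, 47A64, 47N10, 49N15, 90C25, 90C60.

\section{Introduction}

Throughout, strictly positive integers $p,m,n_1,\ldots,n_p$ and nonzero
matrices $L_k\in\RR^{n_k\times m}$ $(1\leq k\leq p)$ are fixed, $\KK$ ranges
over all Euclidean spaces, including $\{0\}$, and $\qq=\|\cdot\|^2/2$ on
whichever space is at hand. A real $n\times m$ matrix acts blockwise from
$\KK^m$ to $\KK^n$, and a linear operator defined on $\KK$ acts componentwise
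on $\KK^n$. A case to keep in mind is that of \emph{means}, in which $m=n_k=1$
and $L_k=1$ for every $k$, so that $p$ functions on $\KK$ are to be combined
into one.

Let $(\alpha_k)_{1\leq k\leq p}$ be strictly positive weights such that
$\sum_k\alpha_kL_k^*L_k=\Id$. The proximal mixture of convex functions $g_k$
on $\KK^{n_k}$, with parameter $\gamma>0$, is
\begin{equation}\label{e:scalar}
x\mapsto\min_{\sum_k\alpha_kL_k^*u_k=x}\;
\sum_{k=1}^p\alpha_k\Bigl(g_k(u_k)+\frac1\gamma\qq(u_k-L_kx)\Bigr);
\end{equation}
see \cite[Proposition~3.2(i)]{CC}. This extension of the proximal average
\cite{BGLW,Moreau} originates in \cite{BuiC,C23}. Combettes and Cornejo
\cite{CC} analyzed it in depth and showed that it tends to
$\sum_k\alpha_kg_k\circ L_k$ as $\gamma\to0$ and to an infimal postcomposition
as $\gamma\to+\infty$. It preserves the pointwise order, and its proximity
operator is computable from those of the functions $g_k$. Our objective is to
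find all the constructions which have either of these two features. We look
for them in the following class.

\begin{definition}\label{d:rule}
A function is \emph{regular} if it is strongly convex and differentiable with
a Lipschitzian gradient. A \emph{datum} over $\KK$ is a family
$g=(g_k)_{1\leq k\leq p}$ of regular functions $g_k\colon\KK^{n_k}\to\RR$. An
\emph{operation} assigns to every datum $g$ over every $\KK$ a proper lower
semicontinuous convex function $\Phi(g)$ on $\KK^m$, subject to these rules:
\begin{enumerate}[label={\normalfont[\Alph*]}]
\item $\Phi(g\circ V)=\Phi(g)\circ V$ for every bijective linear isometry
$V\colon\KK'\to\KK$.
\item $\Phi(g\oplus g')=\Phi(g)\oplus\Phi(g')$ for all data $g$ over $\KK$ and
$g'$ over $\KK'$, where $f\oplus f'\colon(y,y')\mapsto f(y)+f'(y')$.
\end{enumerate}
It is a \emph{mixing rule} if, in addition,
\begin{enumerate}[label={\normalfont[\Alph*]},start=3]
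\item $\Phi\bigl((g_k(\cdot-L_kz)+\scal{\cdot}{L_kv})_{k}\bigr)
=\Phi(g)(\cdot-z)+\scal{\cdot}{v}$ for all $z$ and $v$ in $\KK^m$.
\end{enumerate}
\end{definition}

The mixture \eqref{e:scalar} is a mixing rule; compare
\cite[Proposition~3.5]{CC}. So is the following construct, in which each
function may be used a continuum of times and the penalty is an arbitrary
quadratic form.

\begin{definition}\label{d:mix}
A \emph{parameter} consists of a finite measure space $(\Omega,\FF,\mu)$, a
measurable partition $(\Omega_k)_{1\leq k\leq p}$ whose masses
$\alpha_k=\mu(\Omega_k)\geq0$ satisfy $\sum_k\alpha_kL_k^*L_k=\Id$, and a
closed quadratic form
\begin{equation}
\Theta\colon\EE=\bigoplus_{k=1}^pL^2(\Omega_k;\RR^{n_k})\to[0,+\infty]
\end{equation}
which vanishes on the range of the isometry $L\colon\RR^m\to\EE$ given by
$(Lx)(\omega)=L_kx$ on $\Omega_k$. The \emph{proximal mixture} of a datum $g$
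with this parameter is
\begin{equation}\label{e:mix}
\MM_\Theta(g)\colon x\mapsto\min_{L^*u=x}\;
\Bigl(\sum_{k=1}^p\int_{\Omega_k}g_k\bigl(u(\omega)\bigr)\mu(d\omega)
+\Theta(u)\Bigr).
\end{equation}
Here $u\in\bigoplus_kL^2(\Omega_k;\KK^{n_k})$, and $\Theta(u)$ is the sum of
the values of $\Theta$ at the coordinates of $u$ in an orthonormal basis of
$\KK$.
\end{definition}

A typical choice is $\Theta(u)=\scal{u_0}{\Gamma^{-1}u_0}/2$, where
$u_0=u-LL^*u$ and $\Gamma$ is a positive invertible self-adjoint operator on
$(\ran L)^\perp$. For $\Gamma=\gamma\Id$ we get back \eqref{e:scalar}. We prove
three main results.
\begin{itemize}[itemsep=0pt]
\item The order-preserving, normalized, continuous mixing rules are exactly
the mixtures $\MM_\Theta$ (Theorem~\ref{t:order}).
\item Up to additive constants, these are also exactly the mixing rules whose
proximity operators are computable by a dimension-free splitting algorithm.
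They have bounded oracle complexity as $\dim\KK\to+\infty$, while all other
mixing rules have at least linear complexity (Theorem~\ref{t:comp}).
\item Each mixture has a minimal parameter, which is unique up to isomorphism
(Theorem~\ref{t:unique}).
\end{itemize}
The first two rest on an exact representation theorem for operations which
need not satisfy [C], acting on functions minimized at the origin
(Theorem~\ref{t:real}). All of these statements concern regular functions on
Euclidean spaces, and the algorithms are deterministic. Nonsmooth functions
are reached by continuity in Proposition~\ref{p:nonsmooth}.

For positive linear operators, that is, for quadratic functions, means were
classified by Kubo and Ando \cite{KA} on the basis of L\"owner's theorem
\cite{Lowner}; multivariable representations appear in \cite{AMY,Palfia}.
Various means of convex functions have been constructed \cite{AR,BW}, and Fujii
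\cite{Fujii} carried the Kubo--Ando integral formula over to convex functions.
To our knowledge no classification was available, and Example~\ref{ex:three}
shows that it cannot be read off the quadratic case. Characterizations of
particular operations on functions, under different axioms, can be found in
\cite{GK}. On the computational side, \cite[Section~3.3]{C18} lists
transformations which preserve proximity operators, \cite{ABC} excludes a class
of closed formulas for the proximity operator of a sum, and \cite{Ryu}
classifies frugal splittings of one given problem. Here the problem itself is
the unknown, and the algorithm may run indefinitely.

Several of our tools are borrowed. Separating a cone and then extending a
partially defined contraction is the method of Agler \cite{Agler}. The
extension theorem for smooth functions is due to Wells \cite{Wells} and
Le~Gruyer \cite{LeG}, and its use together with Gram matrices is familiar in
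performance estimation \cite{THG}. Hiding a subspace from an algorithm goes
back to \cite{NY}. The models of Section~\ref{s:3} are continuous versions of
Minty's networks \cite{Minty}.

Section~\ref{s:2} sets up notation and collects extension results.
Section~\ref{s:3} proves the representation theorem. Section~\ref{s:4}
classifies mixing rules.

\section{Notation and background}\label{s:2}

Our reference for convex analysis is \cite{BC}. Given a real Hilbert space
$\HH$, $\Gamma_0(\HH)$ is the set of proper lower semicontinuous convex
functions on $\HH$, and $\iota_C$ is the indicator function of $C\subset\HH$.
For $f\in\Gamma_0(\HH)$ we write $f^*$ for its conjugate, $\partial f$ for its
subdifferential, $\prox_f$ for its proximity operator, and
${}^\gamma\!f=\inf_y(f(y)+\qq(\cdot-y)/\gamma)$ for its Moreau envelope. The
\emph{reflector} and the \emph{potential} of $f$ are
\begin{equation}
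R_f=2\prox_f-\Id\quad\text{and}\quad F_f=\qq-2\,({}^1\!f).
\end{equation}
A \emph{quadratic form} is a function $\Theta\in\Gamma_0(\HH)$ such that
$\Theta(0)=0$ and $\prox_\Theta$ is linear; equivalently, it is a closed
nonnegative quadratic form, set to $+\infty$ off its domain.

We identify $\RR^n\otimes\KK$ with $\KK^n$ and $L^2(\Omega;\RR^n)\otimes\KK$
with $L^2(\Omega;\KK^n)$. The coordinate $u[\xi]\in\HH$ of $u\in\HH\otimes\KK$
along $\xi\in\KK$ is defined by $(a\otimes\eta)[\xi]=\scal{\eta}{\xi}a$. A
bounded linear operator $A$ defined on $\HH$ acts on $\HH\otimes\KK$, without
increase of norm, by $(Au)[\xi]=A(u[\xi])$. This action commutes with that of
operators defined on $\KK$. A quadratic form $\Theta$ on $\HH$ is extended to
$\HH\otimes\KK$ as in Definition~\ref{d:mix}. The reflector of the extension is
the extension of $R_\Theta$, so the choice of basis is immaterial.

\begin{lemma}\label{l:refl}
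Let $f\in\Gamma_0(\HH)$.
\begin{enumerate}
\item We have $\nabla F_f=R_f=-R_{f^*}$, and $f\mapsto F_f$ is a bijection from
$\Gamma_0(\HH)$ onto the set of differentiable functions with a nonexpansive
gradient.
\item The graph of $\partial f$ consists of the pairs
$((y+R_fy)/2,(y-R_fy)/2)$, $y\in\HH$.
\item $f$ is regular if and only if $R_f$ is $r$-Lipschitzian for some $r<1$.
The constants on either side control those on the other.
\item The reflector of $f(\cdot-z)+\scal{\cdot}{v}$ is $R_f(\cdot-z-v)+z-v$.
The potential of $f^{[a]}=f(\cdot-a/2)+\scal{\cdot-a/4}{a/2}$ is
$F_f(\cdot-a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)--(ii): See \cite{Moreau}, noting that $\nabla F$ is nonexpansive if and
only if $(\qq+F)/2$ is convex with a nonexpansive gradient.

(iii): By (ii), $R_f$ is $r$-Lipschitzian if and only if every difference
$(q,q^*)$ of two points of the graph of $\partial f$ satisfies
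$(1-r^2)(\|q\|^2+\|q^*\|^2)\leq2(1+r^2)\scal{q}{q^*}$.

(iv): The envelope of index $1$ of $f(\cdot-z)+\scal{\cdot}{v}$ is
${}^1\!f(\cdot-z-v)+\scal{\cdot}{v}-\qq(v)$.
\end{proof}

\begin{lemma}\label{l:krein}
Let $U_0$ be a linear operator from a vector subspace of $\HH$ to $\HH$ such
that $\|U_0z\|\leq\|z\|$ and $\scal{U_0z}{z'}=\scal{z}{U_0z'}$ on its domain.
Then $U_0$ is a restriction of the reflector of a quadratic form on $\HH$.
\end{lemma}
\begin{proof}
By Kre\u{\i}n's theorem \cite[Section~125]{RN}, $U_0$ has a self-adjoint
extension $U$ with $\|U\|\leq1$ (complexify and take the real part). Apply
Lemma~\ref{l:refl}(i) to $z\mapsto\scal{z}{Uz}/2$.
\end{proof}

A \emph{jet} is a triple $a=(y,v,\tau)\in\HH\times\HH\times\RR$, and the jet of
a differentiable function $F$ at $y$ is $(y,\nabla F(y),F(y))$. For $\rho>0$
and jets $a$ and $a'=(y',v',\tau')$, set
\begin{equation}
\Lambda_\rho^\pm(a,a')=\rho\|y-y'\|^2-\rho^{-1}\|v-v'\|^2
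\pm\bigl(2\scal{v+v'}{y-y'}-4(\tau-\tau')\bigr).
\end{equation}
Exchanging $a$ and $a'$ exchanges the two signs.

\begin{lemma}[{\cite{LeG,Wells}; see
\cite[Proposition~3.2 and Theorem~3.4]{ALM}}]\label{l:wells}
The members of a set of jets are jets of a single function on $\HH$ with a
$\rho$-Lipschitzian gradient if and only if $\Lambda^\pm_\rho(a,a')\geq0$ for
all $a$ and $a'$ in the set.
\end{lemma}

In particular, if $0<r<\rho$, then any two jets of a function with an
$r$-Lipschitzian gradient satisfy
\begin{equation}\label{e:slack}
\Lambda_\rho^\pm(a,a')\geq(\rho-r)\|y-y'\|^2.
\end{equation}
In the next two lemmas, $\HH$ and $\WW$ are Euclidean spaces, $0<r<\rho<1$,
and $F\colon\HH\to\RR$ has an $r$-Lipschitzian gradient $T$.

\begin{lemma}\label{l:lift}
There exist $c>0$ and a function $\widehat F$ on $\HH\oplus\WW$ with a
$\rho$-Lipschitzian gradient $\widehat T$ such that $\widehat F(y,0)=F(y)$ and
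$\widehat T(y,0)=(Ty,0)$ for every $y\in\HH$, and such that $\widehat F$ and
$\widehat T$ vanish at $(y,z)$ whenever $\|z\|\geq c(1+\|y\|)$.
\end{lemma}
\begin{proof}
The condition of Lemma~\ref{l:wells} holds within each of the two prescribed
families of jets. Let $a=((y,0),(Ty,0),F(y))$ and $b=((y',z),0,0)$, where
$\|z\|\geq cs$ and $s=1+\|y'\|$. Comparing $\Lambda^\pm_\rho(a,b)$ with its
counterpart for the jets of $F$ at $y$ and $y'$, we obtain from
\eqref{e:slack}
\begin{align}
\Lambda_\rho^\pm(a,b)&\geq(\rho-r)\|y-y'\|^2+\rho\|z\|^2
-\rho^{-1}\bigl(2\scal{Ty-Ty'}{Ty'}+\|Ty'\|^2\bigr)\nonumber\\
&\qquad-\bigl|2\scal{Ty'}{y-y'}+4F(y')\bigr|\nonumber\\
&\geq(\rho-r)\|y-y'\|^2-Cs\|y-y'\|+(\rho c^2-C)s^2,
\end{align}
where $C$ depends only on $F$ and $\rho$. This is nonnegative for $c$ large.
\end{proof}

\begin{lemma}\label{l:cut}
Suppose that $F(0)=0$ and $T0=0$. Then there exists a family
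$(T_S)_{S\subset\ZZ}$ of $\rho$-Lipschitzian gradients on $\HH$, vanishing at
$0$, with these properties:
\begin{enumerate}
\item $T_\varnothing=0$ and $T_S+T_{\ZZ\smallsetminus S}=T$.
\item For every $y\in\HH$ there is a set $I_y$ of at most two integers such
that $T_Sy=T_{S\cap I_y}y$ for every $S$.
\item If $S$ is finite, then $T_S$ has compact support in
$\HH\smallsetminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a smooth function $\psi\geq0$ with compact support in $\left]-1,1\right[$
such that $\sum_{l\in\ZZ}\psi(\cdot-l)=1$. For $0<\lambda\leq1$, set
$\chi_S(y)=\sum_{l\in S}\psi(\lambda\ln\|y\|-l)$, $\chi_S(0)=0$, and
$T_S=\nabla(\chi_SF)$. Then (i)--(iii) hold. Away from $0$,
$\|\nabla\chi_S(y)\|\leq C\lambda/\|y\|$ and
$\|\nabla^2\chi_S(y)\|\leq C\lambda/\|y\|^2$, where $C$ depends only on $\psi$.
Since $\|Ty\|\leq r\|y\|$ and $|F(y)|\leq r\|y\|^2/2$, the operator $T_S$ is
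continuous and vanishes at $0$, it is locally Lipschitzian elsewhere, and its
derivative has norm at most $r(1+3C\lambda)$ almost everywhere. Take $\lambda$
small.
\end{proof}

\section{Integral models}\label{s:3}

\subsection{Definitions and general properties}

A datum $g$ is \emph{centered} if $g_k(0)=0$ and $\nabla g_k(0)=0$ for every
$k$; equivalently, the potentials and the reflectors vanish at $0$. A
\emph{centered operation} is defined as an operation, except that it acts only
on centered data. This subsection applies to operations of both kinds.

We usually describe a datum by its reflectors $T=(T_k)_k=(R_{g_k})_k$ and write
\begin{equation}
\Phi[T]=R_{\Phi(g)}.
\end{equation}
This is unambiguous because $T$ determines each $g_k$ up to a constant and, by
[B] with $\KK'=\{0\}$, such constants only shift $\Phi(g)$ by a constant. By
Lemma~\ref{l:refl}, $T$ is an arbitrary family of gradients with Lipschitz
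constants less than $1$. The datum $(\qq,\ldots,\qq)$ corresponds to $T=0$. Two
operations \emph{agree up to constants} if they have the same reflectors. To
accommodate conjugates, we set
\begin{equation}
n_{p+k}=n_k,\quad L_{p+k}=L_k,\quad g_{p+k}=g_k^*,\quad T_{p+k}=-T_k.
\end{equation}
The index $k$ runs from $1$ to $p$, and the index $j$ from $1$ to $2p$.

A linear isometry $V\colon\KK\to\KK'$ \emph{embeds} $T$ in $T'$ if
$T_k'\circ V=V\circ T_k$ for every $k$. We write $T^i\to T$ if the data $T^i$
have a common Lipschitz constant less than $1$ and converge pointwise to $T$. A
\emph{call} is an evaluation at one point of $\nabla g_k$ or of
$\prox_{\gamma g_k}$, for some $k$ and some $\gamma>0$.

\begin{definition}\label{d:prop}
Let $\Phi$ be an operation, centered or not.
\begin{enumerate}
\item $\Phi$ is \emph{local} if $\Phi[T']\circ V=V\circ\Phi[T]$ whenever $V$
embeds $T$ in $T'$.
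\item $\Phi$ is \emph{continuous} if $\Phi[T^i]\to\Phi[T]$ pointwise whenever
$T^i\to T$.
\item A \emph{scheme} starts from $z_0=x$, obtains each of $z_1,\ldots,z_N$ by
a call at a point of the form $\sum_{i<l}M_{l,i}z_i$, and returns
$\sum_iM_iz_i$. The real matrices $M_{l,i}$ and $M_i$ and the types of the
calls do not depend on $\KK$, $g$, or $x$. We say that $\Phi$ is
\emph{splittable} if there is a sequence of schemes whose outputs converge to
$\prox_{\Phi(g)}x$ for all $\KK$, $g$, and $x$.
\item For $0<\eps<1$, $N_\Phi(d,\eps)$ is the least $N$, possibly $+\infty$,
such that some deterministic algorithm with input $x$, making at most $N$
adaptively chosen calls, finds $\prox_{\Phi(g)}x$ to within $\eps$ whenever $g$
is a datum over $\RR^d$ in the domain of $\Phi$, each $T_k$ is
$(1-\eps)$-Lipschitzian, $\|T_k0\|\leq1/\eps$, and $\|x\|\leq1/\eps$.
\end{enumerate}
\end{definition}

The iterates of the Douglas--Rachford, forward-backward, and primal-dual
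methods, initialized at $0$ and run with predetermined step sizes, are outputs
of schemes. No rate or uniformity is asked for in (iii). In (iv) the algorithm
may depend on $d$ and may perform arbitrary computations between calls.

\begin{remark}\label{r:call}
By Lemma~\ref{l:refl}(ii), the answer to a call at $z$ is $q=(y+T_ky)/2$ or
$q^*=(y-T_ky)/2$, where $y$ is the unique point such that $q+\gamma q^*=z$, with
$\gamma=0$ for a gradient call. Hence any datum which agrees with $T$ at this
point $y$ gives the same answer, and calls commute with embeddings. Moreover,
if $T^i\to T$, then the pairs built from $y$ and $T^i$ converge to $(q,q^*)$
and the operators being called are uniformly Lipschitzian. The output of a
scheme therefore depends continuously on $T$.
\end{remark}

\begin{proposition}\label{p:local}
Suppose that $\Phi$ is splittable, or that
$\varliminf_{d\to+\infty}N_\Phi(d,\eps)/d=0$ for every $\eps$. Then $\Phi$ is
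local.
\end{proposition}
\begin{proof}
The first case follows from Remark~\ref{r:call}. In the second, by [A], we may
assume that the inclusion of $\KK$ in $\KK'=\KK\oplus\WW$ embeds $T$ in $T'$.
Let $x\in\KK^m$ and let $\eps$ be so small that $T$, $T'$, and $x$ obey the
bounds in Definition~\ref{d:prop}(iv). Set $n=\max_kn_k$, choose
$d\geq\dim\KK'+nN_\Phi(d,\eps)$, and regard $\KK$ as a subspace of $\RR^d$. Run
an optimal algorithm on $x$ and on the datum $T\oplus0$ over $\RR^d$. The
components of all the points at which it makes calls lie in a subspace
$\KK\oplus\mathcal N$ with $\dim\mathcal N\leq nN_\Phi(d,\eps)$.

Now identify $\WW$ with a subspace of $(\KK\oplus\mathcal N)^\perp$ and form the
datum $T'\oplus0$ over $\RR^d$. The inclusion of $\KK\oplus\mathcal N$ embeds
one and the same datum in $T\oplus0$ and in $T'\oplus0$. Hence the algorithm
receives the same answers, and returns the same point, in both cases. By [B],
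$\|\Phi[T']x-\Phi[T]x\|\leq4\eps$. Let $\eps\to0$.
\end{proof}

\begin{definition}\label{d:model}
Let $(\Omega,\FF,\mu)$ be a $\sigma$-finite measure space with a measurable
partition $(\Omega_j)_{1\leq j\leq2p}$, set
$\EE=\bigoplus_jL^2(\Omega_j;\RR^{n_j})$, and let $\Psi$ be a quadratic form on
$\RR^m\oplus\EE$. The associated \emph{integral model} is
\begin{equation}\label{e:model}
\Phi(g)\colon x\mapsto\min_{u\in\EE\otimes\KK}\bigl(\Psi(x,u)+G(u)\bigr),
\quad\text{where}\quad
G(u)=\sum_{j=1}^{2p}\int_{\Omega_j}g_j\bigl(u(\omega)\bigr)\mu(d\omega).
\end{equation}
It is defined for centered data, and for all data if $\mu$ is finite. We set
$(\TT y)(\omega)=T_j(y(\omega))$ on $\Omega_j$ and write
\begin{equation}
U=R_\Psi=\begin{pmatrix}A&B^*\\B&D\end{pmatrix}.
\end{equation}
\end{definition}

\begin{proposition}\label{p:model}
Let $\Phi$ be an integral model.
\begin{enumerate}
\item Let $T$ be a datum with Lipschitz constant $r<1$ and let $x\in\KK^m$. Then
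$\Phi(g)\in\Gamma_0(\KK^m)$ and
\begin{equation}\label{e:state}
\Phi[T]x=Ax+B^*\TT y,\quad\text{where}\quad y=Bx+D\TT y.
\end{equation}
The solution $y\in\EE\otimes\KK$, called the \emph{state} of $(T,x)$, is unique,
and $\prox_Gy$ attains the minimum in \eqref{e:model} at the point
$\prox_{\Phi(g)}x$. Every $y'\in\EE\otimes\KK$ satisfies
\begin{equation}\label{e:stab}
(1-r)\|y'-y\|\leq\|y'-Bx-D\TT y'\|.
\end{equation}
\item $\Phi$ satisfies {\normalfont[A]} and {\normalfont[B]}, and it is local
and continuous.
\item $\Phi$ is splittable and $\sup_dN_\Phi(d,\eps)<+\infty$ for every $\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The function $G$ is real-valued, continuous, and strongly convex, and
$R_G=\TT$. Since $\Psi\geq0=\Psi(0)$ is convex and weakly lower semicontinuous,
weak compactness gives $\Phi(g)\in\Gamma_0(\KK^m)$. As $\|U\|\leq1$, the
contraction principle provides $y$ and \eqref{e:stab}. Set $w=Ax+B^*\TT y$,
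$q=(x+w)/2$, and $u=(y+\TT y)/2=\prox_Gy$. Since $U(x,\TT y)=(w,y)$, we have
$(q,u)=\prox_\Psi(x,\TT y)$, that is,
$(x-q,-\nabla G(u))\in\partial\Psi(q,u)$. Hence $u$ attains the minimum at $q$
and $x-q\in\partial\Phi(g)(q)$. Thus $q=\prox_{\Phi(g)}x$ and $w=\Phi[T]x$.

(ii): Properties [A] and [B] are visible in \eqref{e:model}. If $V$ embeds $T$
in $T'$, then $Vy$ is the state of $(T',Vx)$. If $T^i\to T$, then
$\TT^iy\to\TT y$ by dominated convergence, and the states converge by
\eqref{e:stab}.

(iii): Consider a finite family of disjoint sets of finite measure, each
contained in some $\Omega_j$, which covers $\Omega$ if $\mu$ is finite. Call the
projection of $\EE$ onto the functions which are constant on these sets, and
zero elsewhere, a step projection. If $\Pi$ is one, then $\TT$ maps
$(\ran\Pi)\otimes\KK$ to itself and is evaluated there with one call per set.
Simple functions are dense in $\EE$, and $B$ and $D\Pi$ have finite rank. We can
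therefore choose step projections $(\Pi_l)_{l\geq0}$ inductively so that
\begin{equation}
\|(\Id-\Pi_{l+1})B\|\leq2^{-l}\quad\text{and}\quad
\|(\Id-\Pi_{l+1})D\Pi_l\|\leq2^{-l}.
\end{equation}
Set $y_0=0$, $y_{l+1}=\Pi_{l+1}(Bx+D\TT y_l)$, and
$c=(\|x\|+\|\TT0\|)/(1-r)$. Then $\|y\|\leq c$ and, by induction,
$\|y_l\|\leq c$ and $\|x\|+\|\TT y_l\|\leq c$. Consequently
$\|y_{l+1}-y\|\leq r\|y_l-y\|+2^{-l}c$. The points $(x+Ax+B^*\TT y_l)/2$ are
outputs of schemes, and they converge to $\prox_{\Phi(g)}x$ at a rate which
depends only on $r$ and $c$. Finally, $\TT0=0$ for centered data, and
$\|\TT0\|\leq\sqrt{\mu(\Omega)}\max_k\|T_k0\|$ if $\mu$ is finite.
\end{proof}

\subsection{Transfer of quadratic inequalities}

For a linear operator $Z$ on $\KK$ and $y,v\in\KK^n$, set
$\pi_Z(y,v)=\scal{y+v}{Z(y-v)}$. The next result shows that a local operation
preserves many inequalities besides the one which expresses convexity. The idea
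is to place two copies of a datum in $\KK\oplus\KK$, in a relative position
dictated by $Z$, and to glue them into a single datum.

\begin{proposition}\label{p:key}
Let $\Phi$ be a local centered operation, let $T$ be a centered datum over
$\KK$, and let $Z\colon\KK\to\KK$ be linear and monotone. Suppose that
$\pi_Z(y,T_jy)\geq0$ for every $j\leq2p$ and every $y\in\KK^{n_j}$. Then
$\pi_Z(x,\Phi[T]x)\geq0$ for every $x\in\KK^m$.
\end{proposition}
\begin{proof}
Let $0<r<1$ be a Lipschitz constant of $T$. It suffices to prove the conclusion
for $Z+\delta\Id$ for every $\delta>0$. We may thus assume that $Z$ is strongly
monotone and that $\pi_Z(y,T_jy)\geq2c\|y\|^2$ for some $c>0$. For small
$\eps>0$ the operator $C=\Id-\eps Z$ satisfies $\|C\|\leq1$, so that
\begin{equation}
V_1\xi=(\xi,0)\quad\text{and}\quad
V_2\xi=\bigl(C\xi,(\Id-C^*C)^{1/2}\xi\bigr)
\end{equation}
define isometries from $\KK$ to $\KK\oplus\KK$ with
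$\scal{V_1\xi}{V_2\eta}=\scal{\xi}{\eta}-\eps\scal{\xi}{Z\eta}$. Given a jet
$a=(y,v,\tau)$ on $\KK^n$, write $V_ia=(V_iy,V_iv,\tau)$. Expanding the scalar
products yields
\begin{equation}\label{e:cross}
\Lambda_\rho^\pm(V_1a,V_2a')=\Lambda_\rho^\pm(a,a')+2\eps\beta_\rho^\pm(a,a'),
\end{equation}
where
\begin{equation}
\beta_\rho^\pm(a,a')=\rho\scal{y}{Zy'}-\rho^{-1}\scal{v}{Zv'}
\pm\bigl(\scal{v}{Zy'}-\scal{y}{Zv'}\bigr).
\end{equation}
Observe that $\beta_1^\pm(a,a)=\pi_Z(y,\pm v)$.

Since $T_{p+k}=-T_k$, we can fix $\rho\in\left]r,1\right[$, independently of
$\eps$, such that $\beta_\rho^\pm(a,a)\geq c\|y\|^2$ for every jet $a$ of each
potential $F_{g_k}$. For two jets of the same potential, it follows that
$\beta_\rho^\pm(a,a')\geq c\|y\|^2-4\|Z\|\,\|y\|\,\|y-y'\|$. By \eqref{e:slack}
and \eqref{e:cross},
\begin{equation}
\Lambda_\rho^\pm(V_1a,V_2a')\geq
(\rho-r)\|y-y'\|^2-8\eps\|Z\|\,\|y\|\,\|y-y'\|+2\eps c\|y\|^2,
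\end{equation}
which is nonnegative once $8\eps\|Z\|^2\leq c(\rho-r)$. In addition,
$\Lambda^\pm_\rho(V_ia,V_ia')=\Lambda^\pm_\rho(a,a')\geq0$.
Lemma~\ref{l:wells} therefore provides a centered datum $T'$ over $\KK\oplus\KK$
such that both $V_1$ and $V_2$ embed $T$ in $T'$.

Write $\Phi[T']=\nabla F'$. By locality, $\Phi[T']\circ V_i=V_i\circ\Phi[T]$. The
functions $F'\circ V_1$ and $F'\circ V_2$ thus have the same gradient, and they
agree at $0$, so they are equal. Setting $b=(x,\Phi[T]x,F'(V_1x))$, we see that
$V_1b$ and $V_2b$ are jets of $F'$. As $\nabla F'$ is nonexpansive,
Lemma~\ref{l:wells} and \eqref{e:cross} give
$0\leq\Lambda_1^+(V_1b,V_2b)=2\eps\pi_Z(x,\Phi[T]x)$.
\end{proof}

\begin{corollary}\label{c:square}
Let $\Phi$ be a local centered operation and let $T^0,\ldots,T^N$ be centered
data over $\KK$ with Lipschitz constant $\rho<1$. Suppose that
$\sum_{i=1}^N\|T_k^iy-T_k^0y\|^2\leq\kappa\|y\|^2$ for all $k$ and $y$. Then,
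for every $x\in\KK^m$,
\begin{equation}
\sum_{i=1}^N\bigl\|\Phi[T^i]x-\Phi[T^0]x\bigr\|^2\leq C\|x\|^2,
\quad\text{where}\quad C=\frac{\kappa}{(1-\rho^2)^2}.
\end{equation}
\end{corollary}
\begin{proof}
Let $Z$ be the self-adjoint operator on $\KK^{N+1}$ such that
$\scal{\xi}{Z\xi}=\sum_{i=1}^N\|\xi_i-\xi_0\|^2+C\|\xi_0\|^2$. Then
$\pi_Z(y,v)=\scal{y}{Zy}-\scal{v}{Zv}$. The inequality
$(\rho s+t)^2\leq s^2+t^2/(1-\rho^2)$ yields
\begin{equation}
\sum_{i=1}^N\|T_k^iy_i-T_k^0y_0\|^2+C\|T_k^0y_0\|^2
\leq\sum_{i=1}^N\|y_i-y_0\|^2
+\Bigl(\frac{\kappa}{1-\rho^2}+C\rho^2\Bigr)\|y_0\|^2,
\end{equation}
and the last coefficient equals $C$. Apply Proposition~\ref{p:key} to
$T^0\oplus\cdots\oplus T^N$ at $(x,\ldots,x)$ and use [B].
\end{proof}

\subsection{Exact representation}

A centered datum is \emph{tame} if each $T_k$ has compact support in
$\KK^{n_k}\smallsetminus\{0\}$. The measures constructed below may lose mass at
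the origin or at infinity. Tame data do not feel this loss.

\begin{proposition}\label{p:tame}
Let $\Phi$ be a local centered operation. Then there exists an integral model
$\Phi_0$ such that $\Phi[T]=\Phi_0[T]$ for every tame datum $T$ over every $\KK$.
\end{proposition}
\begin{proof}
\emph{Step 1: Reduction to a sequence.}
For each $d\geq1$ and each rational $0<r<1$, the tame $r$-Lipschitzian data
over $\RR^d$ form a separable space under the metric
$\max_k\sup_{y\neq0}\|T_ky-T_k'y\|/\|y\|$. Pair the members of countable dense
subsets of these spaces with the rational points of $(\RR^d)^m$, and enumerate
the results as $(T^i,x_i)_{i\geq1}$, where $T^i$ is a datum over $\KK_i$ with
Lipschitz constant $r_i<1$. Set $w_i=\Phi[T^i]x_i$. It is enough to find a model
with $\Phi_0[T^i]x_i=w_i$ for every $i$. Indeed, reflectors are nonexpansive, and
both $\Phi$ and $\Phi_0$ obey [A] and Corollary~\ref{c:square} with $N=1$.

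Let $\Omega$ be the disjoint union of the Polish spaces
$\Omega_j=\prod_{i\geq1}\KK_i^{n_j}$. For every finitely supported
$\xi=(\xi_i)_i\in\prod_i\KK_i$ and every $\omega=(\omega_i)_i\in\Omega_j$, set
\begin{equation}
x_\xi=\sum_ix_i[\xi_i],\quad w_\xi=\sum_iw_i[\xi_i],\quad
y_\xi(\omega)=\sum_i\omega_i[\xi_i],\quad
v_\xi(\omega)=\sum_i(T_j^i\omega_i)[\xi_i].
\end{equation}

\emph{Step 2: Finitely supported measures.}
Fix $N$, and let $\KK$, $T$, $x$, and $w$ be the direct sums of the first $N$ of
the objects $\KK_i$, $T^i$, $x_i$, and $w_i$. By [B], $w=\Phi[T]x$. Denote by
$\Delta(y,v)$ the bilinear form
$(\xi,\eta)\mapsto\scal{(y+v)[\xi]}{(y-v)[\eta]}$ on $\KK$, and by $\mathcal C$
the convex cone generated by the forms $\Delta(y,T_jy)$ and by the symmetric
positive semidefinite forms. The entrywise pairing of $Z$ with $\Delta(y,v)$ in
an orthonormal basis is $\pi_Z(y,v)$. Hence the operators $Z$ which are
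nonnegative on $\mathcal C$ are precisely those which satisfy the hypotheses of
Proposition~\ref{p:key}. By the separation theorem,
$\Delta(x,w)\in\overline{\mathcal C}$.

Thus there exist a finitely supported positive measure $\mu_N$ on $\Omega$,
carried by points with $\omega_i=0$ for $i>N$, and a symmetric positive
semidefinite form $P_N$ such that, for all $\xi$ and $\eta$ in $\KK$,
\begin{equation}
\Bigl|\scal{x_\xi+w_\xi}{x_\eta-w_\eta}
-\int\scal{y_\xi+v_\xi}{y_\eta-v_\eta}\,d\mu_N-P_N(\xi,\eta)\Bigr|
\leq\frac{\|\xi\|\,\|\eta\|}{N}.
\end{equation}
Taking the diagonal and the antisymmetric parts, we get
\begin{gather}
\int\bigl(\|y_\xi\|^2-\|v_\xi\|^2\bigr)d\mu_N
\leq\|x_\xi\|^2-\|w_\xi\|^2+\frac{\|\xi\|^2}{N},\label{e:g1}\\
\Bigl|\int\bigl(\scal{v_\xi}{y_\eta}-\scal{y_\xi}{v_\eta}\bigr)d\mu_N
-\scal{w_\xi}{x_\eta}+\scal{x_\xi}{w_\eta}\Bigr|
\leq\frac{\|\xi\|\,\|\eta\|}{N}.\label{e:g2}
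\end{gather}

\emph{Step 3: Passage to the limit.}
Summing \eqref{e:g1} over an orthonormal basis of $\KK_i$ shows that
$c_i=\sup_N\int\|\omega_i\|^2d\mu_N\leq(\|x_i\|^2+\dim\KK_i)/(1-r_i^2)$. Define
a continuous function $\vartheta\colon\Omega\to[0,1]$ by
\begin{equation}
\vartheta(\omega)=\sum_{i\geq1}\frac{\min\{1,\|\omega_i\|^2\}}{2^i(1+c_i)}.
\end{equation}
The measures $\nu_N=\vartheta\mu_N$ have mass at most $1$, and they are tight
because $\int\|\omega_i\|^2d\nu_N\leq c_i$. By Prokhorov's theorem, a subsequence
converges weakly to a finite measure $\nu$. Set
$\mu=\vartheta^{-1}1_{\{\vartheta>0\}}\nu$, which is $\sigma$-finite.

The function $\|y_\xi\|^2\vartheta^{-1}1_{\{\vartheta>0\}}$ is lower
semicontinuous, whence
$\int\|y_\xi\|^2d\mu\leq\varliminf\int\|y_\xi\|^2d\mu_N$ along the subsequence.
By tameness, $v_\xi$ is bounded and vanishes on $\{\vartheta<t\}$ for some $t>0$.
So, if $h=\|v_\xi\|^2$ or $h=\scal{v_\xi}{y_\eta}$, then $h/\vartheta$, extended
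by $0$, is continuous and $\sup_N\int(h/\vartheta)^2d\nu_N<+\infty$. Uniform
integrability gives $\int h\,d\mu_N\to\int h\,d\mu$. It follows from
\eqref{e:g1} and \eqref{e:g2} that $y_\xi$ and $v_\xi$ lie in
$\EE=\bigoplus_jL^2(\Omega_j,\mu;\RR^{n_j})$ and that, in $\RR^m\oplus\EE$,
\begin{equation}
\|(w_\xi,y_\xi)\|\leq\|(x_\xi,v_\xi)\|\quad\text{and}\quad
\scal{(w_\xi,y_\xi)}{(x_\eta,v_\eta)}=\scal{(x_\xi,v_\xi)}{(w_\eta,y_\eta)}.
\end{equation}

\emph{Step 4: The quadratic form.}
The map $(x_\xi,v_\xi)\mapsto(w_\xi,y_\xi)$ is therefore well defined and
satisfies the hypotheses of Lemma~\ref{l:krein}. Extend it to $U=R_\Psi$ and let
$\Phi_0$ be the corresponding model. The map $y_i\colon\omega\mapsto\omega_i$
lies in $\EE\otimes\KK_i$ and, letting $\xi$ range over $\KK_i$, we find
$U(x_i,\TT^iy_i)=(w_i,y_i)$. By \eqref{e:state}, $\Phi_0[T^i]x_i=w_i$.
\end{proof}

\begin{theorem}\label{t:real}
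For a centered operation $\Phi$, these statements are equivalent:
\begin{enumerate}
\item $\Phi$ agrees up to constants with an integral model.
\item $\Phi$ is local and continuous.
\item $\Phi$ is splittable.
\item $\sup_dN_\Phi(d,\eps)<+\infty$ for every $\eps$.
\item $\varliminf_{d\to+\infty}N_\Phi(d,\eps)/d=0$ for every $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{p:model}, (i) implies (ii)--(iv), and (iv) clearly implies
(v). Under any of (ii), (iii), and (v), $\Phi$ is local by
Proposition~\ref{p:local}. Let $\Phi_0$ be the model of
Proposition~\ref{p:tame}, and fix a centered datum $T$ over $\KK$ and
$x\in\KK^m$. We must show that $\Phi[T]x=\Phi_0[T]x$.

Apply Lemma~\ref{l:cut} to each $T_k$ to obtain centered data
$(T_S)_{S\subset\ZZ}$ with a common Lipschitz constant $\rho<1$. They depend
continuously on $S\in\{0,1\}^{\ZZ}$, and $T_\ZZ=T$. Set $w(S)=\Phi[T_S]x$ and
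$J_a=\{-a,\ldots,a\}$. If $S$ is finite, then $T_S$ is tame and
$w(S)=\Phi_0[T_S]x$. Given $\eps>0$, the continuity of $\Phi_0$ shows that, for
all large $a$,
\begin{equation}\label{e:fin}
\|w(S)-\Phi_0[T]x\|\leq\eps\quad\text{for every finite}\;S\supset J_a.
\end{equation}

(ii)$\Rightarrow$(i): Here $w(J_a)\to\Phi[T]x$, and \eqref{e:fin} applies.

(v)$\Rightarrow$(i): Take $\eps\leq1-\rho$ with $\|x\|\leq1/\eps$, and
$d\geq\dim\KK$ with $N_\Phi(d,\eps)<+\infty$. Run an optimal algorithm on $x$
and $T\oplus0$. By Remark~\ref{r:call}, its answers are determined by the values
of the operators $T_k$ at finitely many points. For large $a$, $T_{J_a}$ agrees
with $T$ at these points, so $\|w(J_a)-\Phi[T]x\|\leq4\eps$. Combine this with
\eqref{e:fin} and let $\eps\to0$.

(iii)$\Rightarrow$(i): We claim that, for all large $a$,
\begin{equation}\label{e:cofin}
\|w(S)-\Phi[T]x\|\leq\eps\quad\text{for every cofinite}\;S\supset J_a.
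\end{equation}
Otherwise we could select, one after another, pairwise disjoint finite sets
$(S_i)_{i\geq1}$ with $\|w(\ZZ\smallsetminus S_i)-w(\ZZ)\|>\eps$. Now
$T-T_{\ZZ\smallsetminus S_i}=T_{S_i}$ and, for each $k$ and $y$, at most two of
the vectors $(T_{S_i})_ky$ are nonzero. Corollary~\ref{c:square} with $\kappa=2$
would then give $\sum_i\|w(\ZZ\smallsetminus S_i)-w(\ZZ)\|^2<+\infty$, a
contradiction.

Fix $a$ satisfying \eqref{e:fin} and \eqref{e:cofin}. On the compact metrizable
space $\{S\subset\ZZ\mid S\supset J_a\}$, the map $w$ is the pointwise limit of a
sequence of continuous maps, by Remark~\ref{r:call}. By Baire's theorem it has a
point of continuity. The finite sets and the cofinite sets are both dense in this
space, so $\|\Phi[T]x-\Phi_0[T]x\|\leq2\eps$. Let $\eps\to0$.
\end{proof}

On quadratic data alone, schemes can approximate every continuous positive
function of a positive definite matrix, by the Weierstrass theorem. Asking that
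the limit be a proximity operator for nonquadratic data too forces holomorphy.

\begin{corollary}\label{c:lowner}
Suppose that $p=m=n_1=1$ and let
$\phi\colon\left]0,+\infty\right[\to\left]0,+\infty\right[$. There exists a
splittable centered operation such that $\Phi(a\qq)=\phi(a)\qq$ for every $a>0$
if and only if $\phi$ extends to a holomorphic map of the open right half-plane
into itself. In particular, $\phi(a)=a^t$ is admissible exactly when $|t|\leq1$.
\end{corollary}
\begin{proof}
The reflector of $a\qq$ is $s\Id$, where $s=(1-a)/(1+a)$. Given $\Phi$, take a
model as in Theorem~\ref{t:real}, and let $\Sigma$ be multiplication by $1$ on
$\Omega_1$ and by $-1$ on $\Omega_2$. By \eqref{e:state},
$(1-\phi(a))/(1+\phi(a))=\zeta(s)$, where
\begin{equation}
\zeta(s)=A+sB^*\Sigma y(s)\quad\text{and}\quad y(s)=(\Id-sD\Sigma)^{-1}B1.
\end{equation}
After complexification, $\zeta$ is holomorphic for $|s|<1$, and $\|U\|\leq1$
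gives $|\zeta(s)|^2+\|y(s)\|^2\leq1+|s|^2\|y(s)\|^2$. Hence $|\zeta|\leq1$. As
$|\zeta(0)|<1$, the maximum principle gives $|\zeta|<1$, which proves necessity.

Conversely, Herglotz's theorem expresses $\phi(a)$ as the integral of
$(1-s^2)/(1-2s\cos\tau+s^2)$ against a finite positive measure in $\tau$. With
$\theta=(1-\cos\tau)/2$, this reads
$\phi(a)=\int_{[0,1]}((1-\theta)a+\theta/a)^{-1}\nu(d\theta)$. Set
\begin{equation}
\Phi(g)=\int_{[0,1]}\bigl((1-\theta)g+\theta g^*\bigr)^*\nu(d\theta).
\end{equation}
This is a centered operation with $\Phi(a\qq)=\phi(a)\qq$. By
Lemma~\ref{l:refl}(ii)--(iii), $V$ embeds a regular function $f$ in $f'$ if and
only if $\nabla f'\circ V=V\circ\nabla f$, and convergence of data amounts to
pointwise convergence of gradients with uniform constants. Both relations pass to
conjugates, to convex combinations, and to the integral. So $\Phi$ is local and
continuous, hence splittable.
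\end{proof}

\section{Mixing rules}\label{s:4}

\subsection{Classification}

From now on data need not be centered. An operation $\Phi$ is
\emph{order-preserving} if $\Phi(g)\leq\Phi(g')$ whenever $g_k\leq g_k'$ for every
$k$, and it is \emph{normalized} if $\Phi(c\qq,\ldots,c\qq)(0)=0$ for every $\KK$
and every $c>0$. By [C] and Lemma~\ref{l:refl}(iv), a mixing rule satisfies, for
all $a$ and $b$ in $\KK^m$,
\begin{equation}\label{e:cov}
\Phi\bigl[(T_k(\cdot-L_ka)+L_kb)_k\bigr]=\Phi[T](\cdot-a)+b
\quad\text{and}\quad
\Phi\bigl((g_k^{[L_ka]})_k\bigr)=\Phi(g)^{[a]}.
\end{equation}
For the second identity, apply [C] with $(z,v)=(a/4,a/2)$ and then with
$(z,v)=(a/4,0)$.

The following device links an arbitrary datum $g$ over $\KK$ to centered ones.
Apply Lemma~\ref{l:lift} to each $F_{g_k}$, with $\WW=(\RR^m)^{n_k}$ and a common
constant $c$. This gives a datum $\widehat g$ over $\KK\oplus\RR^m$, with
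reflectors $\widehat T$, such that the inclusion of $\KK$ embeds $T$ in
$\widehat T$. Since the potentials also agree on $\KK^{n_k}$, we have
$\widehat g_k(\cdot,0)=g_k$. Let $e\in(\RR^m)^m$ be the canonical basis of
$\RR^m$, so that $\|Me\|$ is the Frobenius norm of a matrix $M$. For $t>0$, set
\begin{equation}\label{e:shift}
g_k^t=\widehat g_k^{\,[L_k(0,te)]},\quad\text{with reflector}\quad
T_k^t\colon(y,z)\mapsto\widehat T_k(y,z-tL_ke).
\end{equation}
By Lemma~\ref{l:refl}(iv), $g^t$ is centered as soon as $t\min_k\|L_ke\|\geq c$.

\begin{lemma}\label{l:mix}
Every mixture $\MM_\Theta$ is an order-preserving normalized mixing rule. It is
the integral model with $\Omega_j=\varnothing$ for $j>p$ and
\begin{equation}\label{e:U}
U=\begin{pmatrix}0&L^*\\L&D\end{pmatrix},\quad\text{where}\quad D=R_\Theta-LL^*.
\end{equation}
Conversely, given $\Omega$, $\mu$, $(\Omega_k)_k$, and $L$ as in
Definition~\ref{d:mix}, every self-adjoint operator on $\RR^m\oplus\EE$ of norm at
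most $1$ with $A=0$ and $B=L$ arises in this way.
\end{lemma}
\begin{proof}
A quadratic form $\Theta$ vanishes on $\ran L$ if and only if the self-adjoint
operator $R_\Theta$ is the identity there, that is, $\Theta=0\oplus\Theta_0$ on
$\ran L\oplus(\ran L)^\perp$. The substitution $u\mapsto u+Lz$ in \eqref{e:mix}
then gives [C], and order preservation and normalization are evident. The form
$\Psi(x,u)=\iota_{\{0\}}(x-L^*u)+\Theta(u)$ is the direct sum of $\Theta_0$ and of
the indicator of the graph of $L$ in $\RR^m\oplus\ran L$. The reflector of the
latter exchanges $(x,0)$ and $(0,Lx)$, which yields \eqref{e:U}. Conversely,
$\|U(0,Lx)\|^2=\|x\|^2+\|DLx\|^2$ forces $DL=0$, and $D$ restricts to the
reflector of a quadratic form $\Theta_0$ on $(\ran L)^\perp$.
\end{proof}

\begin{proposition}\label{p:cov}
Let $\Phi$ be a local mixing rule whose restriction to centered data agrees up to
constants with an integral model. Then $\Phi$ agrees up to constants with a
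mixture $\MM_\Theta$ on all data.
\end{proposition}
\begin{proof}
We use the notation of Definition~\ref{d:model}. The operator
$B\colon\RR^m\to\EE$ is given by a square-integrable field of matrices
$B(\omega)$. Set
\begin{equation}
\Omega_j'=\{\omega\in\Omega_j\mid B(\omega)=L_j\},\quad
\alpha_j=\mu(\Omega_j'),\quad\text{and}\quad\Omega'=\bigcup_j\Omega_j'.
\end{equation}
Since no $L_j$ is zero, $\mu(\Omega')<+\infty$. Let $T$ be any datum over $\KK$
and let $x\in\KK^m$. Define $\TT'y$ to be $T_j(y(\omega))$ on $\Omega_j'$ and $0$
off $\Omega'$. Then $\TT'$ is a strict contraction of $\EE\otimes\KK$, and there
is a unique $y$ with $y=Bx+D\TT'y$.

We show that $y^t=(y,tBe)$ is an approximate state of the centered datum $T^t$ of
\eqref{e:shift} at the point $(x,te)$. On $\Omega_j$,
\begin{equation}
(\TT^ty^t)(\omega)=\widehat T_j\bigl(y(\omega),t(B(\omega)-L_j)e\bigr).
\end{equation}
On $\Omega'$ this equals $((\TT'y)(\omega),0)$. Off $\Omega'$ it vanishes except on
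\begin{equation}
E_t=\bigcup_j\bigl\{\omega\in\Omega_j\smallsetminus\Omega_j'\;\big|\;
t\|(B(\omega)-L_j)e\|<c(1+\|y(\omega)\|)\bigr\},
\end{equation}
where its norm is at most $C(1+\|y(\omega)\|)$ with $C$ independent of $t$. The
sets $E_t$ decrease to $\varnothing$. Moreover, if $\ell=\min_k\|L_ke\|$ and
$t\ell\geq4c$, then $E_t\subset\{\|y\|>1\}\cup\{\|Be\|>\ell/2\}$, a set of finite
measure. By dominated convergence, $\TT^ty^t\to(\TT'y,0)$ as $t\to+\infty$, and
therefore
\begin{equation}
y^t-B(x,te)-D\TT^ty^t=D\bigl((\TT'y,0)-\TT^ty^t\bigr)\to0.
\end{equation}
The data $T^t$ share a Lipschitz constant less than $1$. Hence locality,
\eqref{e:cov}, \eqref{e:state}, and \eqref{e:stab} give
\begin{equation}
(\Phi[T]x,0)=\Phi[\widehat T](x,0)=\Phi[T^t](x,te)
=\bigl(Ax+B^*\TT'y,\,tAe\bigr)+o(1).
\end{equation}
Consequently $A=0$ and $\Phi[T]x=B^*\TT'y$. Since $\TT'y$ is supported in
$\Omega'$ and depends only on $y|_{\Omega'}$, this means that $\Phi$ has, on all
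data, the reflectors of the model obtained by compressing $U$ to
$\RR^m\oplus\bigoplus_jL^2(\Omega_j';\RR^{n_j})$.

In particular $\Phi[0]=0$. By \eqref{e:cov}, the constant reflectors
$T_k\equiv L_kb$ are thus mapped to the constant $b$, whereas the compressed model
maps them to $\sum_k(\alpha_k-\alpha_{p+k})L_k^*L_kb$. Together with $\|B\|\leq1$,
this gives
\begin{equation}
\sum_{k=1}^p(\alpha_k+\alpha_{p+k})L_k^*L_k\preccurlyeq\Id
=\sum_{k=1}^p(\alpha_k-\alpha_{p+k})L_k^*L_k.
\end{equation}
Hence every $\alpha_{p+k}$ is zero and $\sum_k\alpha_kL_k^*L_k=\Id$. By
Lemma~\ref{l:mix}, the compressed model is a mixture.
\end{proof}

\begin{lemma}\label{l:order}
Let $\Phi$ and $\Phi'$ be order-preserving normalized mixing rules.
\begin{enumerate}
\item $\Phi$ is local.
\item If $\Phi$ and $\Phi'$ agree up to constants, then $\Phi=\Phi'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By [A], the convex function $\varphi_c=\Phi(c\qq,\ldots,c\qq)$ is even, so
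$\varphi_c\geq\varphi_c(0)=0$. Suppose that the inclusion of $\KK$ in
$\KK\oplus\WW$ embeds $g$ in $g'$. Then $\nabla g_k'(y,0)=(\nabla g_k(y),0)$ and,
after adjusting constants, $g_k'(\cdot,0)=g_k$. Regularity provides $C\geq c>0$
with $g_k\oplus c\qq\leq g_k'\leq g_k\oplus C\qq$. Hence
$\Phi(g)\oplus\varphi_c\leq\Phi(g')\leq\Phi(g)\oplus\varphi_C$ and, for all $x$
and $z$,
\begin{equation}\label{e:slice}
\Phi(g')(x,z)\geq\Phi(g)(x)=\Phi(g')(x,0).
\end{equation}
It follows that $\prox_{\Phi(g')}(x,0)=(\prox_{\Phi(g)}x,0)$.

(ii): Write $\Phi(g)=\Phi'(g)+\kappa(g)$ with $\kappa(g)\in\RR$. A centered datum
lies between two data of the form $(c\qq,\ldots,c\qq)$, so both rules vanish at
$0$ on it and $\kappa=0$ there. For a general datum and large $t$,
\eqref{e:slice} and \eqref{e:cov} give
$\kappa(g)=\kappa(\widehat g)=\kappa(g^t)=0$.
\end{proof}

We can now prove the two classification theorems.

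\begin{theorem}\label{t:order}
A mixing rule is order-preserving, normalized, and continuous if and only if it
equals $\MM_\Theta$ for some parameter.
\end{theorem}
\begin{proof}
Mixtures have these properties by Lemma~\ref{l:mix} and
Proposition~\ref{p:model}(ii). Conversely, a rule which has them is local by
Lemma~\ref{l:order}(i). Theorem~\ref{t:real} applies to its restriction to
centered data. By Proposition~\ref{p:cov} it agrees up to constants with a mixture,
and by Lemma~\ref{l:order}(ii) the constants are zero.
\end{proof}

\begin{theorem}\label{t:comp}
Every mixing rule $\Phi$ satisfies exactly one of these alternatives:
\begin{enumerate}
\item $\Phi$ agrees up to constants with a mixture $\MM_\Theta$, it is splittable,
and $\sup_dN_\Phi(d,\eps)<+\infty$ for every $\eps$.
\item $\Phi$ is not splittable, and there exist $\eps>0$ and $c>0$ such that
$N_\Phi(d,\eps)\geq cd$ for all large $d$.
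\end{enumerate}
\end{theorem}
\begin{proof}
The alternatives exclude each other. If (ii) fails, then $\Phi$ is splittable or
$\varliminf_dN_\Phi(d,\eps)/d=0$ for every $\eps$. In either case $\Phi$ is local by
Proposition~\ref{p:local}, and its restriction to centered data satisfies (iii) or
(v) in Theorem~\ref{t:real}. Propositions~\ref{p:cov} and~\ref{p:model}(iii) now
give (i).
\end{proof}

\subsection{Uniqueness of the parameter}

Given a parameter and a sub-$\sigma$-algebra $\FF'$ which contains the sets
$\Omega_k$ and the null sets, let $\EE(\FF')$ be the space of $\FF'$-measurable
elements of $\EE$. We say that $\FF'$ is \emph{invariant} if $\prox_\Theta$ maps
$\EE(\FF')$ to itself. Since $\ran L\subset\EE(\FF')$, it amounts to the same to
ask this of the operator $D$ of \eqref{e:U}. The parameter is \emph{minimal} if
$\FF$ is the only invariant sub-$\sigma$-algebra. Two parameters are
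\emph{isomorphic} if there is a measure-preserving isomorphism of their measure
algebras which matches the partitions and whose induced unitary operator carries one
quadratic form to the other.

\begin{theorem}\label{t:unique}
Every mixture has a minimal parameter, and two minimal parameters define the same
mixture if and only if they are isomorphic.
\end{theorem}
\begin{proof}
\emph{Existence.} Fix a parameter, and let $\FF_0$ be generated by the partition,
the null sets, and the states of all pairs $(T,x)$ over all spaces $\RR^d$. A finite
family of states is itself a state, namely that of the direct sum. Hence the
functions $1_{\Omega_k}h(y)a$, where $y$ is a state over some $\KK$,
$h\in C_c^\infty(\KK^{n_k})$, and $a\in\RR^{n_k}$, span a dense subspace of
$\EE(\FF_0)$. We claim that the same is true of the vectors
\begin{equation}\label{e:total}
(\TT y)[\xi],\quad\text{where $y$ is the state of $(T,x)$ and $\xi\in\KK$.}
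\end{equation}

Indeed, fix $(T,x)$, $k$, $h$, and $a$. Let $T^\eps$ be the datum over
$\KK\oplus\RR$ obtained from $T\oplus0$ by adding
$(y,z)\mapsto\eps h(y)\sin\scal{a}{z}$ to its $k$th potential. This perturbation has
a bounded Hessian, so $T^\eps\to T\oplus0$ as $\eps\to0$. By \eqref{e:stab}, the
state $(y_\eps,z_\eps)$ of $(T^\eps,(x,0))$ tends to $(y,0)$. The coordinate of
$\TT^\eps(y_\eps,z_\eps)$ along $(0,1/\eps)$ is
$1_{\Omega_k}h(y_\eps)\cos(\scal{a}{z_\eps})\,a$, which tends to
$1_{\Omega_k}h(y)a$. This proves the claim.

The state equation reads
\begin{equation}\label{e:Dstate}
D\bigl((\TT y)[\xi]\bigr)=y[\xi]-L(x[\xi]).
\end{equation}
By the claim, $\FF_0$ is therefore invariant. On the other hand, if $\FF'$ is any
invariant sub-$\sigma$-algebra, then the iteration $y\mapsto Lx+D\TT y$ preserves
$\EE(\FF')\otimes\KK$, so every state is $\FF'$-measurable and $\FF_0\subset\FF'$.
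The restriction of the parameter to $\FF_0$ is thus minimal. It has the same states,
hence the same reflectors, and by Lemma~\ref{l:order}(ii) it defines the same mixture.

\emph{Uniqueness.} Isomorphic parameters clearly define the same mixture. For the
converse, we first show that $\MM_\Theta$ determines the distribution of each state on
each $\Omega_k$. By Proposition~\ref{p:model}(i), if $y$ is the state of $(T,x)$, then
$u_0=\prox_Gy$ is the unique minimizer of the strongly convex function
$H\colon u\mapsto G(u)+\Theta(u)+\qq(x-L^*u)$, whose minimal value is
${}^1(\MM_\Theta(g))(x)$. Let $h\in C_c^\infty(\KK^{n_k})$. Replace $g_k$ by
$g_k+\eps h$, which is regular for small $\eps>0$, and call $u_\eps$ and
$\sigma(\eps)$ the new minimizer and minimal value. Then
\begin{equation}
\int_{\Omega_k}h(u_\eps)\,d\mu\leq\frac{\sigma(\eps)-\sigma(0)}{\eps}
\leq\int_{\Omega_k}h(u_0)\,d\mu,
\end{equation}
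and $u_\eps\to u_0$ because $H$ is strongly convex and $h$ is bounded. So the mixture
determines $\int_{\Omega_k}h(u_0)\,d\mu$ for every $h$. It thus determines the
distribution on $\Omega_k$ of $u_0$, and that of $y=u_0+\nabla g_k(u_0)$.

Now take two minimal parameters with the same mixture, and mark the second with
primes. Using direct sums, we see that corresponding finite families of states have the
same joint distributions on $\Omega_k$ and on $\Omega_k'$. By minimality, the states and
the partitions generate the two $\sigma$-algebras. There is therefore a
measure-preserving isomorphism of measure algebras which matches partitions and states.
The induced unitary operator $J\colon\EE\to\EE'$ satisfies $JL=L'$, $Jy=y'$, and
$J\TT y=\TT y'$. By \eqref{e:Dstate}, $JD=D'J$ on the vectors \eqref{e:total}, hence on
$\EE$. In view of \eqref{e:U}, $\Theta'\circ J=\Theta$.
\end{proof}

\subsection{Consequences and examples}

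Theorem~\ref{t:comp} assumes nothing about order. It nevertheless shows that, once
constants are adjusted, every splittable mixing rule has the properties below. The bounds
in (ii) are the two limits of \eqref{e:scalar} found in \cite[Theorem~3.29]{CC}, which are
thus extremal among all such rules with given weights.

\begin{corollary}\label{c:prop}
Let $\Phi=\MM_\Theta$ be a mixture with weights $(\alpha_k)_k$.
\begin{enumerate}
\item For every $x$, the map $g\mapsto\Phi(g)(x)$ is increasing and concave.
\item $\displaystyle\inf_{\sum_k\alpha_kL_k^*u_k=x}\sum_k\alpha_kg_k(u_k)
\leq\Phi(g)(x)\leq\sum_k\alpha_kg_k(L_kx)$.
\item We have $\Phi(tg)=t\Phi(g)$ for all $g$ and all $t>0$ if and only if
$\Phi=\MM_{\iota_{\mathcal V}}$ for some closed vector subspace $\mathcal V$ of $\EE$
containing $\ran L$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): By \eqref{e:mix}, this map is an infimum of increasing affine functions.

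(ii): Use $\Theta\geq0$ and Jensen's inequality on each $\Omega_k$ for the lower bound, and
take $u=Lx$ for the upper bound.

(iii): Sufficiency is clear. Conversely, homogeneity gives
$\Phi(g)=t\Phi(g/t)=\MM_{t\Theta}(g)$. As $t\uparrow+\infty$, $t\Theta$ increases to
$\iota_{\mathcal V}$, where $\mathcal V=\{\Theta=0\}$. The functions minimized in
\eqref{e:mix} are coercive and weakly lower semicontinuous, so their minima increase to
$\MM_{\iota_{\mathcal V}}(g)(x)$.
\end{proof}

Formulas of the kind obtained in (iii) are familiar from the abstract theory of composite
materials \cite{Milton}. For means, our results take the following form. It is the proximal
expectation of \cite{BuiC,CC}, with the variance replaced by an arbitrary quadratic form.

\begin{corollary}\label{c:means}
Suppose that $m=n_k=1$ and $L_k=1$ for every $k$. The order-preserving continuous mixing
rules such that $\Phi(f,\ldots,f)=f$ for every regular $f$ are exactly the maps
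\begin{equation}
\Phi(g)(x)=\min_{\mathsf Eu=x}\bigl(\mathsf E\,g_X(u)+\Theta(u)\bigr),
\end{equation}
where $X$ is a random element of $\{1,\ldots,p\}$ on a probability space $\Omega$, $\Theta$ is
a quadratic form on $L^2(\Omega)$ which vanishes on constants, and $u\in L^2(\Omega;\KK)$. They
are in bijection with the isomorphism classes of minimal triples $(\Omega,X,\Theta)$.
\end{corollary}
\begin{proof}
The identity $\Phi(f,\ldots,f)=f$ implies normalization, and mixtures satisfy it by
Corollary~\ref{c:prop}(ii). Apply Theorems~\ref{t:order} and~\ref{t:unique}.
\end{proof}

\begin{example}\label{ex:three}
A mean is not determined by its values on quadratic functions. Let $0<\theta\leq1/2$, set
$a=\sqrt{2(1-\theta)/\theta}$ and $b=\sqrt{2\theta/(1-\theta)}$, and define
\begin{equation}
\Phi_\theta(g_1,g_2)(x)=\min_{z\in\KK}\Bigl(\frac\theta2\,g_1\bigl(x+(1+a)z\bigr)
+\frac{1-\theta}2\,g_1\bigl(x+(1-b)z\bigr)+\frac12\,g_2(x-z)\Bigr).
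\end{equation}
Here $\Omega$ has three atoms, the first two form $\Omega_1$, and $\Theta$ is the indicator of
the span of $1$ and $v=(1+a,1-b,-1)$. Since $\theta a=(1-\theta)b$ and
$\theta a^2+(1-\theta)b^2=2$, the value of $\Phi_\theta$ on quadratic functions does not depend
on $\theta$. On the other hand, $\prox_\Theta(1_{\Omega_1}-1_{\Omega_2})=v/2$ separates the atoms
of $\Omega_1$, so the parameter is minimal. By Theorem~\ref{t:unique}, the means $\Phi_\theta$
are pairwise distinct.
\end{example}

\begin{example}
Let $p=m=n_1=1$ and $L_1=1$. By Corollary~\ref{c:prop}(ii), the only mixture is the identity.
Gaussian smoothing $\Phi(g)=\mathsf E\,g(\cdot+Y)$, with $Y$ standard normal on $\KK$, is an
order-preserving continuous mixing rule. It changes $\qq+(\cos)/2$ on $\RR$ by more than a
constant. So normalization cannot be dropped from Theorem~\ref{t:order}, and alternative~(ii) of
Theorem~\ref{t:comp} does occur.
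\end{example}

Finally, formula \eqref{e:mix} persists for nonsmooth functions whenever the rule extends to them
continuously.

\begin{proposition}\label{p:nonsmooth}
Let $\Phi\colon\prod_k\Gamma_0(\KK^{n_k})\to\Gamma_0(\KK^m)$ be continuous for the pointwise
convergence of proximity operators, and suppose that it agrees up to constants with $\MM_\Theta$ on
regular functions. Let $g\in\prod_k\Gamma_0(\KK^{n_k})$ and let $\varphi$ be given by
\eqref{e:mix}, with an infimum in place of the minimum. If the lower semicontinuous envelope
$\overline\varphi$ is proper, then $\Phi(g)$ equals $\overline\varphi$ up to a constant.
\end{proposition}
\begin{proof}
For $\eps>0$ and $\lambda>0$, the functions $g_k^{\eps,\lambda}={}^\lambda(g_k+\eps\qq)$ are
regular, and they increase to $g_k+\eps\qq$ as $\lambda\downarrow0$. By monotone convergence and the
compactness argument of Corollary~\ref{c:prop}(iii), $\MM_\Theta(g^{\eps,\lambda})$ increases to the
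function $\varphi_\eps$ which \eqref{e:mix} assigns to $(g_k+\eps\qq)_k$. This function has the same
domain as $\varphi$, so $\varphi_\eps\in\Gamma_0(\KK^m)$. Moreover $\varphi_\eps\downarrow\varphi$ as
$\eps\downarrow0$. Monotone sequences of lower semicontinuous functions epi-converge to the lower
semicontinuous envelope of their limit \cite[Proposition~7.4]{RW}, and epi-convergence in $\Gamma_0$
implies pointwise convergence of proximity operators \cite[Theorem~12.35]{RW}. Let
$\lambda\downarrow0$ and then $\eps\downarrow0$ in the identity
$\prox_{\Phi(g^{\eps,\lambda})}=\prox_{\MM_\Theta(g^{\eps,\lambda})}$ to obtain
$\prox_{\Phi(g)}=\prox_{\overline\varphi}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABC} S. Adly, L. Bourdin, and F. Caubet, On a decomposition formula for the proximal
operator of the sum of two convex functions, \emph{J. Convex Anal.} 26 (2019); arXiv:1707.08509.
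\bibitem{Agler} J. Agler, On the representation of certain holomorphic functions defined on a
polydisc, \emph{Oper. Theory Adv. Appl.} 48 (1990), 47--66.
\bibitem{AMY} J. Agler, J. E. McCarthy, and N. J. Young, Operator monotone functions and L\"owner
functions of several variables, \emph{Ann. of Math.} 176 (2012), 1783--1826.
\bibitem{AR} M. Atteia and M. Ra\"{\i}ssouli, Self dual operators on convex functionals; geometric
mean and square root of convex functionals, \emph{J. Convex Anal.} 8 (2001), 223--240.
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra, Explicit formulas for $C^{1,1}$ and
$C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces,
\emph{J. Funct. Anal.} 274 (2018); arXiv:1706.02235.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory
in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BGLW} H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, The proximal average: Basic theory,
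\emph{SIAM J. Optim.} 19 (2008), 766--785.
\bibitem{BW} H. H. Bauschke and X. Wang, The kernel average for two convex functions and its
application to the extension and representation of monotone operators, \emph{Trans. Amer. Math.
Soc.} 361 (2009), 5947--5965.
\bibitem{BuiC} M. N. B\`ui and P. L. Combettes, Integral resolvent and proximal mixtures,
\emph{J. Optim. Theory Appl.} 203 (2024); arXiv:2311.04790.
\bibitem{C18} P. L. Combettes, Monotone operator theory in convex optimization, \emph{Math.
Program.} 170 (2018), 177--206.
\bibitem{C23} P. L. Combettes, Resolvent and proximal compositions, \emph{Set-Valued Var. Anal.} 31
(2023); arXiv:2209.06200.
\bibitem{CC} P. L. Combettes and D. J. Cornejo, Variational analysis of proximal compositions and
integral proximal mixtures, arXiv:2408.07235.
\bibitem{Fujii} J. I. Fujii, Kubo--Ando theory for convex functional means, \emph{Sci. Math. Jpn.}
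57 (2003).
\bibitem{GK} R. J. Gardner and M. Kiderlen, Operations between functions, \emph{Comm. Anal. Geom.}
26 (2018).
\bibitem{KA} F. Kubo and T. Ando, Means of positive linear operators, \emph{Math. Ann.} 246 (1980),
205--224.
\bibitem{LeG} E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a
Hilbert space, \emph{Geom. Funct. Anal.} 19 (2009), 1101--1118.
\bibitem{Lowner} K. L\"owner, \"Uber monotone Matrixfunktionen, \emph{Math. Z.} 38 (1934), 177--216.
\bibitem{Milton} G. W. Milton, \emph{The Theory of Composites}, Cambridge University Press, 2002.
\bibitem{Minty} G. J. Minty, Monotone networks, \emph{Proc. Roy. Soc. London Ser. A} 257 (1960),
194--212.
\bibitem{Moreau} J. J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc.
Math. France} 93 (1965), 273--299.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in
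Optimization}, Wiley, 1983.
\bibitem{Palfia} M. P\'alfia, Analytic lifts of operator concave functions, arXiv:2009.12515.
\bibitem{RN} F. Riesz and B. Sz.-Nagy, \emph{Functional Analysis}, Ungar, 1955.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Ryu} E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of
3 operator resolvent-splitting, \emph{Math. Program.} 182 (2020), 233--273.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex interpolation and
exact worst-case performance of first-order methods, \emph{Math. Program.} 161 (2017), 307--345.
\bibitem{Wells} J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives,
\emph{J. Differential Geom.} 8 (1973), 135--152.
\end{thebibliography}

\end{document}
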